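# Measuring the Limits of Density Ranking with Near Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ranking orders the locations of an activity space made of anchor points, roads and open areas. Chen and Dobra proved that a kernel estimator of this ranking is consistent. We determine how accurate any estimator can be, in squared error integrated against the sampling distribution. We assume independent noise-free locations, regular but unknown supports, and densities that are bounded away from zero and have known Hölder smoothness $\beta>2$. At every such distribution, the local minimax risk is at least a constant times the probability that one random location is nearly tied with two others. A single estimator attains every polynomial rate that this bound allows. For uniformly Morse densities and well separated anchor masses, the minimax rate is $n^{-3\beta/(4\beta+2)}$, and it is set by the roads. For $\beta=4$ this rate is $n^{-2/3}$, whereas the open areas can be ranked at rate $n^{-4/5}$. If, in addition, a road enters the interior of an area, the kernel estimator with a nonincreasing, compactly supported kernel cannot beat $n^{-1/3}$ for any vanishing bandwidth.

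## 1. Introduction

The GPS records of an individual accumulate at a few anchor locations, along the roads between them, and in some open areas. Their distribution has no planar density. Chen and Dobra (2020) describe it by its density ranking $\alpha(x)$, the share of activity that occurs at places used no more intensely than $x$. Their activity spaces and summary curves are all computed from an estimate of this function. They prove that the estimate is consistent for Morse densities with four derivatives, but give no rate.

One might expect the best rate to be that of density estimation in the highest dimension present. However, a rank depends on comparisons. An error in the density matters at $x$ only to the extent that other locations have almost the same density as $x$. The mass of such locations varies greatly between distributions and between dimensions.

In this paper we turn this observation into a characterization of the risk. We define near ties at sample size $n$, and let $T_n(P)$ be the probability that one draw from $P$ is nearly tied with each of two further draws. Under the smoothness, positivity and geometric assumptions of Appendix A, we show that $T_n(P)$ is a local minimax lower bound at every $P$, up to a constant. We also show that it determines exactly which polynomial rates are attainable. No Morse or margin condition is needed for these statements. The lower bound holds when the supports are known, and the upper bound holds when they are not.

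Evaluating $T_n$ for Morse densities reverses the usual effect of dimension. As soon as the road density has one critical point, roads are harder to rank than open areas.

The paper is organized as follows. Section 2 reviews earlier work, and Section 3 introduces the model. Section 4 defines near ties and states the general bounds. Section 5 gives exact rates for Morse densities, and Section 6 bounds the accuracy of the kernel estimator. Section 7 discusses limitations. Assumptions and proofs are collected in the appendices.

## 2. Existing approaches to the accuracy of rankings

### 2.1. Kernel density ranking

The closest results are those of Chen (2019). For a smooth Morse density on $\mathbb R^d$ with $d\ge2$, his Corollary 5 bounds the $L^1(P)$ error of the kernel ranking by $O(h^2)+O_P(\sqrt{\log n/(nh^d)})$, for suitable bandwidths $h$. His uniform bound is slower because of critical values. For singular distributions, his Theorem 10 gives consistency, and Chen and Dobra (2020, Theorem 2) apply it to activity spaces. Neither paper gives a minimax lower bound.

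### 2.2. Level sets

Rigollet and Vert (2009) obtain minimax rates for one density level set under a margin condition. Ohn (2026) does so for conditional highest-density sets, and points out that extrema in dimension one violate his margin condition. The ranking function involves all levels at once, so critical levels cannot be assumed away. Our upper bound borrows the device of combining pointwise exponential inequalities with peeling from Audibert and Tsybakov (2007).

### 2.3. Ranks and pairwise comparisons

Diaconis and Graham (1977) showed that the total displacement of a permutation is comparable to its number of inversions. Lemma 6 below is a quadratic analogue of one half of their inequality. Gao (2017) and Chen, Gao and Zhang (2022) find minimax rates for ranking finitely many objects from pairwise data. Benchmarks attached to an individual function, rather than to a class, appear in Cai and Low (2015).

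## 3. Density ranking in a mixture model

We observe independent locations $X_1,\dots,X_n$ from $P=\mu_0+\mu_1+\mu_2$. Here $\mu_0$ has masses $p_0$ on a finite set of anchors $\mathcal A$, $\mu_1$ has arclength density $p_1$ on a road network $\mathcal R$, and $\mu_2$ has planar density $p_2$ on an area $\mathcal O$. The mixture weights are absorbed into the densities.

Fix $\beta>2$ and a constant $M$ that is sufficiently large in terms of $\beta$. Let $\mathcal P(M)$ consist of the distributions that satisfy (S1–3) and (P) in Appendix A. In brief, the supports are regular, roads meet at positive angles, and the densities are $\beta$-Hölder and bounded below.

Put $\mathcal S_0=\mathcal A$ and $\mathcal S_2=\mathcal O\setminus\mathcal R$. Let $\mathcal S_1$ be $\mathcal R$ without the anchors and the road ends. These three sets carry all the mass. Lower dimensions rank higher, so for $x\in\mathcal S_d$ the density ranking is
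$$
\alpha_P(x)=\sum_{d'>d}\mu_{d'}(\mathbb R^2)+\mu_d\{y:p_d(y)\le p_d(x)\}.
$$
The loss of a function $a$ is
$$
L(a,P)=\sum_{d=0}^2L_d(a,P),\qquad L_d(a,P)=\int(a-\alpha_P)^2\,d\mu_d .
$$
This is the first loss in Theorem 2 of Chen and Dobra (2020). The term $L_2$ is also comparable to $\int_{\mathcal O}(a-\alpha_P)^2dx$.

Unless stated otherwise, the positive constants $c,C$, the constants implied by $\asymp$, and the meaning of "large $n$" depend only on $\beta$ and $M$.

## 4. Near ties

For $d=0,1,2$, let
$$
h_d=n^{-1/(2\beta+d)},\qquad \epsilon_d=h_d^\beta .
$$
For distinct $x,y\in\mathcal S_d$, define $\rho(x,y)$ as their Euclidean distance if $d=2$, and as their arclength distance if $d=1$ and they lie on the same road. In all other cases put $\rho(x,y)=\infty$. Set
$$
\sigma_n(x,y)=\epsilon_d\min\{1,\rho(x,y)/h_d\}.
$$
We say that $x$ and $y$ are *nearly tied* if $|p_d(x)-p_d(y)|\le\sigma_n(x,y)$. The threshold is smaller for neighboring points, because most of the estimation error cancels when they are compared.

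For $u\ge1$, define
$$
T_{n,d}(P,u)=\int\Big(\mu_d\{y\ne x:|p_d(x)-p_d(y)|\le u\,\sigma_n(x,y)\}\Big)^2\mu_d(dx).
$$
Write $T_{n,d}(P)=T_{n,d}(P,1)$ and $T_n=\sum_dT_{n,d}$. For independent $X,Y,Z\sim P$,
$$
T_n(P)=\Pr(X\text{ is nearly tied with both }Y\text{ and }Z).
$$

A constant estimator can be perfect at one distribution, so a lower bound at $P$ must involve a neighborhood. Let $\mathcal N_n(P)$ consist of the $Q\in\mathcal P(2M)$ that have the same anchors, roads and area as $P$, and whose densities satisfy
$$
\|\partial^k(q_d-p_d)\|_\infty\le C_0h_d^{\beta-k},\qquad k=0,1,2 .
$$
Here $\partial^k$ is any derivative of order $k$, only $k=0$ is required on the anchors, and $C_0=C_0(\beta,M)$ is a sufficiently large constant.

**Theorem 1.** *For large $n$, every $P\in\mathcal P(M)$ and $d=0,1,2$,*
$$
\inf_{\hat a}\sup_{Q\in\mathcal N_n(P)}\mathbb E_QL_d(\hat a,Q)\ \ge\ c\,T_{n,d}(P),
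$$
*where the infimum is over all estimators. Moreover, $T_{n,2}(P)\ge c\,n^{-\beta/(\beta+1)}$.*

**Theorem 2.** *There is an estimator $\tilde\alpha_M$, depending only on the data, $\beta$ and $M$, such that for large $n$, every $P\in\mathcal P(M)$ and $d=0,1,2$,*
$$
\mathbb E_PL_d(\tilde\alpha_M,P)\ \le\ C\sum_{k\ge1}e^{-ck}\,T_{n,d}(P,k)+C\,\frac{(\log n)^2}{n}.
$$

Together, these bounds identify the attainable rates near any distribution or class of distributions, with no loss of logarithmic factors.

**Theorem 3.** *Let $\mathcal Q\subset\mathcal P(M)$ be nonempty. Let $b_n$ be positive and nonincreasing, with $\sup_nb_n/b_{2n}<\infty$. Some sequence of estimators satisfies*
$$
\sup_{P\in\mathcal Q}\ \sup_{Q\in\mathcal N_n(P)}\mathbb E_QL(\hat a,Q)=O(b_n)
$$
*if and only if $\sup_{P\in\mathcal Q}T_n(P)=O(b_n)$. In that case $\tilde\alpha_{2M}$ satisfies it.*

The proofs of Theorems 1–3 are in Appendix B. The estimator in Theorem 3 depends on neither $\mathcal Q$ nor $b_n$.

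## 5. Rates for Morse densities

Let $\mathcal M(\Delta)$ consist of the $P\in\mathcal P(M)$ that satisfy (M0–2) in Appendix A, and for which the values of $p_1$ at distinct critical points differ by at least $\Delta$. Conditions (M0–2) separate the anchor masses and make the Morse property quantitative. Define
$$
R_n(\Delta)=\epsilon_1^2\left\{\frac1{h_1}+\frac{\log(2+\Delta/\epsilon_1)}{\sqrt{\epsilon_1+\Delta}}\right\}.
$$

**Theorem 4.** *(a) For large $n$, uniformly in $0\le\Delta\le1/100$,*
$$
\inf_{\hat a}\sup_{P\in\mathcal M(\Delta)}\mathbb E_PL(\hat a,P)\asymp R_n(\Delta).
$$
*The minimax risk for the road loss $L_1$ has the same order. For the area loss $L_2$, it has the smaller order $n^{-\beta/(\beta+1)}$. In particular, the minimax rate over $\mathcal M(0)$ is $n^{-3\beta/(4\beta+2)}$.*

*(b) For each fixed $P\in\mathcal M(0)$, the local minimax risk $\inf_{\hat a}\sup_{Q\in\mathcal N_n(P)}\mathbb E_QL(\hat a,Q)$ has the following exact order, with constants depending on $P$.*

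| Critical points of $p_1$ | Order | For $\beta=4$ |
|---|---|---|
| none | $n^{-\beta/(\beta+1)}$ | $n^{-4/5}$ |
| at least one, all with different values | $n^{-(2\beta-1)/(2\beta+1)}$ | $n^{-7/9}$ |
| two with the same value | $n^{-3\beta/(4\beta+2)}$ | $n^{-2/3}$ |

The proof is in Appendix B. The last row has a simple explanation. On a road, the points near a peak whose density is within $\epsilon_1$ of the top have mass of order $\sqrt{\epsilon_1}$. The data cannot order two such caps of equal height. Exchanging them moves the rank by about $\sqrt{\epsilon_1}$ on a set of mass about $\sqrt{\epsilon_1}$, which costs $\epsilon_1^{3/2}$. In the plane a cap has mass of order $\epsilon_2$, and the same exchange is negligible.

## 6. The effect of a single smoothing bandwidth

The estimator of Chen and Dobra (2020) is
$$
\hat\alpha_h(x)=\frac1n\sum_{i=1}^n\mathbf 1\{N(X_i)\le N(x)\},\qquad N(x)=\sum_{i=1}^nK\left(\frac{\|x-X_i\|}{h}\right).
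$$

**Theorem 5.** *Let $K$ satisfy (K), and let $P\in\mathcal P(M)$ satisfy (M2). Suppose that $\mathcal R$ meets the interior of $\mathcal O$. There are $c,h_*,n_*>0$, depending on $P$ and $K$, such that for $n\ge n_*$ and $0<h\le h_*$,*
$$
\mathbb E_PL_2(\hat\alpha_h,P)\ \ge\ c\min\Big\{1,\ h+\frac1{nh^2}\Big\}\ \ge\ c\,n^{-1/3}.
$$

The proof is in Appendix B. The term $h$ comes from area points beside a road, which inherit a high rank from it. Under the bandwidth condition $nh^6/\log n\to\infty$ of Chen and Dobra (2020, Theorem 2), the risk tends to zero more slowly than $n^{-1/6}$.

## 7. Discussion

With four derivatives and the assumptions of Theorem 4, consistency of density ranking can be strengthened to the uniform rate $n^{-2/3}$, and no further. Tuning the bandwidth of the kernel estimator does not reach this rate. Our estimator does so by separating the dimensions at a very small scale, and then smoothing each at its own scale.

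Several limitations remain. Our geometric assumptions are stronger than those of Chen and Dobra (2020), and exclude roads that meet tangentially. The estimator uses $\beta$ and $M$, and its search over road networks is not meant for computation. We do not treat the Lebesgue loss outside $\mathcal O$. As in the original model, positioning error and serial dependence are absent.

## Appendix A. Theoretical assumptions

Discs $B(x,t)$ are closed. We write $A\oplus t$ for the closed $t$-neighborhood of $A$, and $d_H$ for the Hausdorff distance. Let $l$ be the largest integer strictly below $\beta$. The norm $\|f\|_\beta$ is the maximum of the sup norms of the derivatives of orders $0,\dots,l$ and the $(\beta-l)$-Hölder constants of the derivatives of order $l$. A set has reach at least $t$ if every point at distance less than $t$ from it has a unique nearest point in it.

**(S1)** $\mathcal R$ is a union of $J$ roads $\mathcal R_j=\gamma_j([0,\ell_j])\subset B(0,M)$, with $1\le J\le M$ and $1/M\le\ell_j\le M$. Each $\gamma_j$ is a unit-speed $C^2$ curve with $\|\gamma_j''\|\le M$, and $\mathcal R_j$ has reach at least $1/M$. For all $s,t$ and all $k\ne j$,
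$$
\|\gamma_j(s)-\gamma_j(t)\|\ge\frac{|s-t|}M,\qquad \operatorname{dist}(\gamma_j(s),\mathcal R_k)\ge\frac{\min(s,\ell_j-s)}M .
$$

**(S2)** Call the road ends *vertices*. A road that does not end at a vertex $v$ stays at distance at least $1/M$ from $v$. If exactly two roads end at $v$, their outgoing unit tangents satisfy $\|u_1+u_2\|\ge1/M$.

**(S3)** $\mathcal A\subset\mathcal R$, and $\mathcal O\subset B(0,M)$ is compact and nonempty. If $F$ is $\mathcal O$ or its complement, $x\in F$ and $0<t\le1/M$, then $F\cap B(x,t)$ contains a disc of radius $t/M$.

**(P)** The densities $p_0,p_1,p_2$ are at least $1/M$ on $\mathcal A,\mathcal R,\mathcal O$, respectively. The density $f_j=p_1\circ\gamma_j$ of each road satisfies $\|f_j\|_\beta\le M$. The function $p_2$ is given on the whole plane, with $\|p_2\|_\beta\le M$.

Junctions, corners, dead ends and polygonal areas are allowed. The road densities need not agree at a vertex. The last part of (S2) ensures that every vertex is visible in the geometry.

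The remaining assumptions are used only in Theorems 4 and 5.

**(M0)** The masses of distinct anchors differ by at least $1/M$.

**(M1)** On each road, $|f_j'|+|f_j''|\ge1/M$. At both ends, $|f_j'|\ge1/M$.

**(M2)** On $\mathcal O$, $\|\nabla p_2\|+|\det\nabla^2p_2|\ge1/M$.

**(K)** The kernel $K:[0,\infty)\to[0,\infty)$ is nonincreasing, vanishes beyond $1$, and has $K(1/2)>0$.

Some condition like (M0) is necessary. Two anchors of equal mass keep $T_{n,0}$ bounded away from zero, and Theorem 1 then rules out uniform consistency.

## Appendix B. Proofs of theoretical results

A function $a$ *misorders* a pair $x,y\in\mathcal S_d$ if
$$
(a(x)-a(y))\,(p_d(x)-p_d(y))\le0 .
$$
We begin with two lemmas. The first reduces lower bounds on the loss to statements about single pairs.

**Lemma 6.** *Suppose that $\mu_d\{p_d=t\}=0$ for all $t$. For every measurable function $a$,*
$$
\int\big(\mu_d\{y:a\text{ misorders }x,y\}\big)^2\mu_d(dx)\le192\,L_d(a,P).
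$$

*Proof.* By the probability integral transform, $\mu_d\{\alpha_P\in I\}\le|I|$ for every interval $I$. Put $e=|a-\alpha_P|$. On $\mathcal S_d$, the ranking is a nondecreasing function of $p_d$. A misordered pair therefore satisfies $|\alpha_P(x)-\alpha_P(y)|\le e(x)+e(y)$.

The left side is the $\mu_d^{\otimes3}$-measure of the triples $(x,y,z)$ in which both $x,y$ and $x,z$ are misordered. Let $w$ be a member of such a triple with the largest value of $e$. The other two members have ranks within $4e(w)$ of $\alpha_P(w)$. There are three possible positions for $w$, so the measure is at most $3\int(8e)^2d\mu_d$. ∎

**Lemma 7.** *Let $P\in\mathcal P(M)$, and let $B\subset\mathcal O$ be a disc of radius $\tau$. For $0<\delta\le1$,*
$$
\int_B\big(\mu_2\{y\in B:\|x-y\|\ge\tau/2,\ |p_2(x)-p_2(y)|\le\delta\}\big)^2\mu_2(dx)\ge c(\tau,M)\,\delta^2 .
$$

*Proof.* Write $x=z+tv_\theta$ and $y=z-tv_\theta$, where $v_\theta=(\cos\theta,\sin\theta)$. Let $z$ be within $\tau/2$ of the center of $B$, and let $\tau/4\le t\le\tau/2$.

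As a function of $\theta$, the difference $p_2(x)-p_2(y)$ is Lipschitz and is negated by $\theta\mapsto\theta+\pi$. It therefore has a zero, and its modulus is at most $\delta$ on a set of angles of measure at least $c\delta$. Since $dx\,dy=4t\,dz\,dt\,d\theta$, the pairs in question have $\mu_2^{\otimes2}$-measure at least $c\delta$. The Cauchy–Schwarz inequality finishes the proof. ∎

### Proof of Theorem 1

By (S3), $\mathcal O$ contains a disc of radius $M^{-2}$. Lemma 7 with $\delta=\epsilon_2$ gives the second assertion. For the first, fix $d$ and write $h=h_d$ and $\epsilon=\epsilon_d$. We may assume that $T_{n,d}(P)>0$.

**Part I: a prior that separates all pairs.** Suppose first that $d\ge1$. Take a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Put $\Phi(v)=\chi(v)(1,v)\in\mathbb R^{d+1}$. For $v\in[-1,1]^d$ and any $v'$,
$$
\eta:=\|\Phi(v)-\Phi(v')\|_\infty\ge\tfrac16\min\{1,\|v-v'\|\}.
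$$
This is clear if $\eta\ge1/2$. Otherwise $\chi(v')>1/2$, and the claim follows from
$$
\chi(v')|v_i'-v_i|\le|\chi(v')v_i'-v_i|+|v_i|(1-\chi(v'))\le2\eta .
$$

Let the functions $\psi_k$ be the coordinates of $18\epsilon\,\Phi((\cdot-z)/h)$. For $d=2$, the point $z$ runs over the points of $h\mathbb Z^2$ within $h$ of $\mathcal O$. For $d=1$, we make the same construction on each road separately, in arclength. For $d=0$, let the $\psi_k$ be $18\epsilon$ times the indicators of the anchors. In all cases the supports have bounded overlap, and
$$
\max_k|\psi_k(x)-\psi_k(y)|\ge3\sigma_n(x,y)\qquad\text{for distinct }x,y\in\mathcal S_d. \tag{1}
$$

Let the $\xi_k$ be independent and uniform on $[-1,1]$. Define $Q_\xi$ by replacing $p_d$ with
$$
q_\xi=\kappa_\xi\Big(p_d+\sum_k\xi_k\psi_k\Big),
$$
where the constant $\kappa_\xi=1+O(\epsilon)$ preserves the total mass of $\mu_d$. The derivatives of order $i\le l+1$ of the sum are at most $C_\beta h^{\beta-i}$. Its Hölder norm is therefore bounded in terms of $\beta$ alone. For large $n$, it follows that $Q_\xi\in\mathcal N_n(P)$ and $Q_\xi\ge P/2$.

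By (1), $\Pr(q_\xi(x)=q_\xi(y))=0$ whenever $x\ne y$. For $d\ge1$, Fubini's theorem shows that $Q_\xi$ almost surely satisfies the hypothesis of Lemma 6.

**Part II: testing one pair.** Fix an estimator $\hat a$ and a pair $x,y$ that is nearly tied under $P$. The set $I=\{k:\psi_k(x)\ne\psi_k(y)\}$ has bounded size. Let $E$ be the event that
$$
\xi_k\operatorname{sign}(\psi_k(x)-\psi_k(y))\ge1/2\qquad\text{for all }k\in I .
$$
It has probability $4^{-|I|}$. Obtain $\xi'$ from $\xi$ by negating the coordinates in $I$. On $E$, inequality (1) gives $q_\xi(x)>q_\xi(y)$ and $q_{\xi'}(x)<q_{\xi'}(y)$.

The densities are bounded below, and $|\kappa_\xi-\kappa_{\xi'}|\le C\epsilon h^d$. Hence
$$
\mathrm{KL}(Q_\xi,Q_{\xi'})\le C\int(q_\xi-q_{\xi'})^2\le C\epsilon^2h^d=C/n .
$$
For any two laws, the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Thus
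$$
Q_\xi^{\otimes n}\{\hat a(x)\le\hat a(y)\}+Q_{\xi'}^{\otimes n}\{\hat a(x)\ge\hat a(y)\}\ge c .
$$
The map $\xi\mapsto\xi'$ preserves the prior and sends $E$ to a disjoint event. Integrating over $E$ shows that $\hat a$ misorders $x,y$ relative to $Q_\xi$ with probability at least $c$, under the joint law of $\xi$ and the data.

**Part III: integration.** Let $d\ge1$. Apply Lemma 6 to $Q_\xi$, and then use $Q_\xi\ge P/2$ and Jensen's inequality. The Bayes risk is at least
$$
c\int\Big(\int\Pr(\hat a\text{ misorders }x,y)\,\mu_d(dy)\Big)^2\mu_d(dx)\ \ge\ c\,T_{n,d}(P).
$$

Let $d=0$. There is a nearly tied pair of anchors. Under $Q_\xi$, both have mass at least $1/(2M)$, and almost surely their ranks differ by at least $1/(2M)$. Misordering them costs a constant loss. The Bayes risk is therefore at least $c\ge cT_{n,0}(P)$. ∎

The upper bound requires a stability property of road networks.

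**Lemma 8.** *Let two networks $\mathcal R$ and $\tilde{\mathcal R}$ satisfy (S1–2), with $d_H(\mathcal R,\tilde{\mathcal R})\le\eta$. If $\eta>0$ is small in terms of $M$, they have the same number of roads. After relabeling and reversing roads,*
$$
d_H(\mathcal R_j,\tilde{\mathcal R}_j)+|\ell_j-\tilde\ell_j|+\sup_t|\phi_j(t)-t|\le C\eta,
$$
*where $\tilde\gamma_j(\phi_j(t))$ is the point of $\tilde{\mathcal R}_j$ nearest to $\gamma_j(t)$.*

*Proof.* **Vertices.** Let $v$ be a vertex of $\mathcal R$, with outgoing unit tangents $u_i$. Letting $s$ tend to the end of a road in (S1) gives $\|u_i-u_{i'}\|\ge1/M$ for $i\ne i'$. Choose $w=\tilde\gamma_k(t)$ within $\eta$ of $v$. Put $u=\tilde\gamma_k'(t)$ and $\lambda=17M$, and suppose that $\min(t,\tilde\ell_k-t)\ge4M\lambda\eta$.

By (S1), the disc $B(w,3\lambda\eta)$ meets no other road of $\tilde{\mathcal R}$. By (S1) and Taylor's theorem, the part of $\tilde{\mathcal R}$ in this disc lies within $\eta$ of the line $w+\mathbb Ru$, provided that $\eta$ is small. Likewise, by (S1–2), the part of $\mathcal R$ in $B(v,3\lambda\eta)$ lies within $\eta$ of the rays $v+\mathbb R_+u_i$.

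Apply the Hausdorff bound to the points at arclength $\lambda\eta$ from $v$. It shows that each $\lambda\eta u_i$ is within $4\eta$ of $\mathbb Ru$. Apply it also to $\tilde\gamma_k(t\pm\lambda\eta)$. It shows that each of $\pm\lambda\eta u$ is within $4\eta$ of some ray $\mathbb R_+u_i$. Thus
$$
d_H(\{u_i\},\{u,-u\})\le8/\lambda .
$$
Since $16/\lambda<1/M$, exactly two roads end at $v$, and $\|u_1+u_2\|<1/M$. This contradicts (S2). Hence every vertex of $\mathcal R$ is within $C\eta$ of a vertex of $\tilde{\mathcal R}$. The converse holds by symmetry.

**Roads.** Remove an arc of length $C'\eta$ from each end of $\mathcal R_j$, where $C'$ is a large constant. By (S1) and the previous step, every remaining point is farther than $(2M+1)\eta$ from the vertices of $\tilde{\mathcal R}$. By (S1), it is then within $\eta$ of exactly one road of $\tilde{\mathcal R}$. By connectedness, this road is the same for all remaining points.

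Therefore $\mathcal R_j\subset\tilde{\mathcal R}_{k(j)}\oplus C\eta$ for some $k(j)$. Symmetrically, $\tilde{\mathcal R}_k\subset\mathcal R_{j(k)}\oplus C\eta$. The midpoint of a road is at distance at least $1/(2M^2)$ from the other roads of its network. The two index maps are thus inverse to each other, and we may take $k(j)=j$.

**Arclength.** If a set has reach at least $b$, the nearest point map is $b/(b-t)$-Lipschitz on its $t$-neighborhood for $t<b$ (Federer, 1959, Theorem 4.8(8)). Projection onto $\tilde{\mathcal R}_j$ thus lengthens arcs of $\mathcal R_j$ by a factor of at most $1+C\eta$. So $\phi_j$ is $(1+C\eta)$-Lipschitz.

By the Hausdorff bound and (S1), there are $t_0,t_1$ with $\phi_j(t_0)\le C\eta$ and $\phi_j(t_1)\ge\tilde\ell_j-C\eta$. After reversing $\gamma_j$ if necessary, $t_0<t_1$. Hence
$$
\tilde\ell_j\le t_1-t_0+C\eta\le\ell_j+C\eta .
$$
By symmetry $\ell_j\le\tilde\ell_j+C\eta$, so $t_0\le C\eta$ and $t_1\ge\ell_j-C\eta$. The Lipschitz bound from $t_0$ now gives $\phi_j(t)\le t+C\eta$. The bound from $t_1$ gives $\phi_j(t)\ge t-C\eta$. ∎

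### Proof of Theorem 2

Split the sample into three parts of size $m=\lfloor n/3\rfloor$, and put $r=(\log n)^2/n$. For large $n$ and $d=1,2$, we have $r\le h_d^{\beta+2}$ and $\sqrt r\le\epsilon_d$. If a step below cannot be carried out, set $\tilde\alpha_M=0$.

**Part I: recovering the supports.** We use the first part of the sample. As in Byers and Raftery (1998), neighbor counts separate the features from the background. Let $\hat{\mathcal A}$ be the set of repeated locations. Call an observation *crowded* if the disc of radius $r$ around it contains at least five observations, and *isolated* otherwise. Let $\mathcal Z$ be the set of crowded observations.

Let $\Omega$ be the event that:

- $\hat{\mathcal A}=\mathcal A$ and $d_H(\mathcal Z,\mathcal R)\le r$;
- all isolated observations lie in $\mathcal O$;
- every disc of radius $h_2/M$ inside $\mathcal O$ contains an isolated observation.

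We claim that $\Pr(\Omega^c)\le C/n$. Cut the roads into arcs of length between $r/2$ and $r$. Each arc and each anchor has mass at least $cr$. All of them receive five observations, except with probability $Cr^{-1}e^{-c(\log n)^2}$. In that case $\hat{\mathcal A}=\mathcal A$ almost surely, all observations on $\mathcal R$ are crowded, and $\mathcal R\subset\mathcal Z\oplus r$.

The probability that some observation outside $\mathcal R\oplus r$ is crowded is at most $m(Cmr^2)^4\le C/n$. Finally, every disc of radius $h_2/M$ contains a square of the grid with mesh $h_2/(2M)$. There are at most $Ch_2^{-2}$ such squares inside $\mathcal O$. Each has mass at least $ch_2^2-Cr\ge c'h_2^2$ outside $\mathcal R\oplus r$. A union bound proves the claim. From now on we condition on a first subsample in $\Omega$.

Fix in advance a countable family of networks satisfying (S1–2) that is $d_H$-dense among all such networks. Let $\tilde{\mathcal R}$ be its first member with $d_H(\tilde{\mathcal R},\mathcal Z)\le2r$. Lemma 8 applies with $\eta=3r$. Put $\mathcal U=\tilde{\mathcal R}\oplus3r$, which contains $\mathcal R$ and has area at most $Cr$.

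Assign dimension $0$ to $\hat{\mathcal A}$, dimension $1$ to $\mathcal U\setminus\hat{\mathcal A}$, and dimension $2$ to all other points. For $x\in\mathcal U$, let $j(x)$ be the index of the nearest road of $\tilde{\mathcal R}$, with ties broken by index. Let $s(x)$ be the arclength coordinate of the nearest point on that road.

Let $\mathcal B$ consist of $\mathcal U\cap\mathcal S_2$ and the points of $\mathcal S_1$ within arclength $C'r$ of a road end, where $C'$ is a large constant. Then $P(\mathcal B)\le Cr$. By Lemma 8 and (S1), the dimensions and road labels are correct outside $\mathcal B$, and $s(\gamma_j(t))=\phi_j(t)$ there.

We next select *usable cells* from the grid of mesh $h_d$. On road $j$, these are the grid intervals contained in $[h_1,\tilde\ell_j-h_1]$. By Lemma 8 they lie in $[0,\ell_j]$. In the plane, a grid square $G$ is usable if every disc of radius $h_2/M$ inside $G\oplus h_2$ contains an isolated observation.

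Condition (S3) for the complement of $\mathcal O$ shows that usable squares lie in $\mathcal O$. For $x\in\mathcal O$, condition (S3) gives a disc of radius $3h_2$ inside $\mathcal O\cap B(x,3Mh_2)$. The square that contains its center is usable. Thus every point of $\mathcal O$ is within $Ch_2$ of a usable square.

**Part II: estimating the densities.** Fix $d\in\{1,2\}$ and write $h=h_d$. Let $\varphi$ be a smooth probability density supported in $(0,1)^d$. Let the $g_i$ be an orthonormal basis, in $L^2(\varphi)$, of the polynomials of degree at most $l$. For a cell $G=z+[0,h]^d$, put
$$
W_G(x,y)=h^{-d}\sum_ig_i\Big(\frac{x-z}h\Big)g_i\Big(\frac{y-z}h\Big)\varphi\Big(\frac{y-z}h\Big).
$$
Take a smooth, compactly supported $\theta$ whose integer translates sum to one. With $G(v)$ a usable cell nearest to $v$, define
$$
W(x,y)=\sum_{v\in h\mathbb Z^d}\theta\Big(\frac{x-v}h\Big)W_{G(v)}(x,y).
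$$
Integration against $W(x,\cdot)$ reproduces polynomials of degree at most $l$, at every $x$.

Suppose that $x$ is within $O(h)$ of a usable cell, and let $k,k'\in\{0,1\}$. Then $\partial_x^kW(x,\cdot)$ is supported in usable cells within $O(h)$ of $x$, and
$$
|\partial_x^k\partial_y^{k'}W|\le Ch^{-d-k-k'}.
$$
Subtracting the Taylor polynomial of $f$ at $x$ gives
$$
\Big|\int\partial_x^kW(x,y)f(y)\,dy-\partial^kf(x)\Big|\le C\|f\|_\beta\,h^{\beta-k}. \tag{2}
$$

Write $W_j$ for this kernel on road $j$, and $W$ for the planar one. From the second subsample, compute the empirical frequencies of the anchors and
$$
\hat f_j(s)=\frac1m\sum_iW_j(s,s(X_i))\,\mathbf 1\{X_i\in\mathcal U\setminus\hat{\mathcal A},\ j(X_i)=j\},
$$
$$
\hat p_2(x)=\frac1m\sum_iW(x,X_i)\,\mathbf 1\{X_i\notin\mathcal U\}.
$$
Extend $f_j$ slightly past $\ell_j$ by its Taylor polynomial. Let $(\hat f,f)$ denote either $(\hat f_j,f_j)$ on $[0,\tilde\ell_j]$, or $(\hat p_2,p_2)$ on $\mathcal O\oplus h_2$.

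The mean of $\partial^k\hat f$ differs from the integral in (2) for two reasons. The set $\mathcal B$ contributes at most $Crh^{-d-k}$. On a road, replacing $\phi_j(t)$ by $t$ contributes at most $Crh^{-2-k}$. Both terms are at most $Ch^{\beta-k}$.

Each summand of $\partial^k\hat f$ is bounded by $Ch^{-d-k}$ and is nonzero with probability at most $Ch^d$. Let $\|U\|_{\psi_1}=\inf\{t:\mathbb Ee^{|U|/t}\le2\}$. Since $nh^d=\epsilon_d^{-2}$, Bernstein's inequality yields
$$
\|\partial^k(\hat f-f)(x)\|_{\psi_1}\le C\epsilon_dh^{-k},\qquad k=0,1. \tag{3}
$$

Give each point a score according to its assigned dimension: its empirical frequency, $\hat f_{j(x)}(s(x))$, or $\hat p_2(x)$. For $x\in\mathcal S_d\setminus\mathcal B$, let $e(x)$ be the score minus $p_d(x)$. We claim that, for $d=0,1,2$ and distinct $x,y\in\mathcal S_d\setminus\mathcal B$ with $\rho(x,y)\ge\sqrt r$,
$$
\|e(x)-e(y)\|_{\psi_1}\le C\sigma_n(x,y). \tag{4}
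$$
For $d=0$ this is Hoeffding's inequality. For $d\ge1$ and $\rho\ge h$, use (3) with $k=0$ at both points. For $\rho<h$, integrate (3) with $k=1$ along the segment between the two coordinates. On roads, the coordinate error adds at most $Cr$. This is absorbed, because $\sigma_n(x,y)\ge\epsilon_1\sqrt r\ge r$.

**Part III: ranking.** Order the points first by assigned dimension, with lower dimensions ranked higher, and then by score. Let $\tilde\alpha_M(x)$ be the fraction of the third subsample that is ranked at or below $x$. Let $\bar\alpha(x)$ be its mean given the first two subsamples. Its conditional variance is at most $1/m$.

Fix $x\in\mathcal S_d\setminus\mathcal B$. The points $y\in\mathcal B$, and the points $y\neq x$ of $\mathcal S_d$ with $\rho(x,y)<\sqrt r$, have total mass at most $C\sqrt r$. Any other $y$ can be compared wrongly with $x$ only if $y\in\mathcal S_d\setminus\{x\}$ and
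$$
|p_d(x)-p_d(y)|\le|e(x)-e(y)|.
$$
By (4), this has probability at most $2\exp(-c|p_d(x)-p_d(y)|/\sigma_n(x,y))$. Minkowski's integral inequality gives
$$
\big(\mathbb E|\bar\alpha(x)-\alpha_P(x)|^2\big)^{1/2}\le C\sqrt r+C\sum_{k\ge1}e^{-ck}\mu_d\{y\ne x:|p_d(x)-p_d(y)|\le k\sigma_n(x,y)\}.
$$
Square this bound, apply the Cauchy–Schwarz inequality to the sum, and integrate over $x$. The points $x\in\mathcal B$, the event $\Omega^c$ and the conditional variance add at most $Cr$. ∎

### Proof of Theorem 3

Necessity follows from Theorem 1. For sufficiency, suppose that $\sup_{\mathcal Q}T_n\le Cb_n$. Constants may now depend on this bound and on $(b_n)$.

Let $P\in\mathcal Q$ and $Q\in\mathcal N_n(P)$. For large $n$ we have $Q\le2P$, and the increments of $q_d-p_d$ are at most $C\sigma_n$. Hence
$$
T_{n,d}(Q,k)\le8\,T_{n,d}(P,k+C).
$$
Put $n'=\lfloor n/(k+C)^6\rfloor$, and suppose that $n'\ge1$. Since $(\beta-1)/(2\beta+d)\ge1/6$, we have $(k+C)\sigma_n\le\sigma_{n'}$. The assumption on $b_n$ gives
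$$
T_{n,d}(Q,k)\le8\,T_{n',d}(P)\le Cb_{n'}\le Ck^Cb_n .
$$
If $n'=0$, the final bound still holds, because $n<(k+C)^6$ and $b_n\ge cn^{-C}$.

Now apply Theorem 2 with $2M$ and sum over $k$. The term $(\log n)^2/n$ is $O(b_n)$ by the second assertion of Theorem 1. ∎

### Proof of Theorem 4

Write $h=h_1$, $\epsilon=\epsilon_1$ and
$$
\Lambda(D)=\frac{\log(2+D/\epsilon)}{\sqrt{\epsilon+D}}.
$$
Note that $\Lambda(D)\le C\Lambda(\Delta)$ for $D\ge\Delta$. Let $P\in\mathcal M(\Delta)$.

**Part I: anchors and areas.** By (M0), $T_{n,0}(P,u)=0$ for $u<\sqrt n/M$. The anchors are therefore negligible in Theorem 2.

We show that the image of $\mu_2$ under $p_2$ has a density $\nu$ with $\|\nu\|_3\le C$. By (M2) and the uniform continuity of the Hessian, $\mathcal O$ is covered by boundedly many small, suitably rotated squares of two kinds.

On a square of the first kind, one partial derivative has modulus at least $c$. Its contribution to $\nu$ is bounded.

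On a square of the second kind, the Hessian is within $c_1/2$, in operator norm, of a fixed diagonal matrix whose diagonal entries have modulus at least $c_1>0$. Then $\|\nabla p_2(x)-\nabla p_2(y)\|\ge c_1\|x-y\|/2$. Also, $p_2$ has at most two monotone pieces on each segment parallel to an axis.

The subset $E_k$ of such a square on which $2^{-k-1}<\|\nabla p_2\|\le2^{-k}$ has diameter at most $C2^{-k}$. Split it according to which partial derivative is larger in modulus, and change variables in that coordinate. The Jacobian factor is at most $C2^k$, and the other coordinate ranges over a length of at most $C2^{-k}$. So $E_k$ contributes a density bounded by $C$, with integral at most $C4^{-k}$. Its $L^3$ norm is at most $C4^{-k/3}$. These norms are summable, as $E_k$ is empty for $k<-C$.

Hölder's and Young's inequalities now give
$$
T_{n,2}(P,u)\le\int\big(\nu*\mathbf 1_{[-u\epsilon_2,u\epsilon_2]}\big)^2\nu\le Cu^2\epsilon_2^2. \tag{5}
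$$

**Part II: upper bound on roads.** By (M1) and the uniform continuity of $f_j''$, the critical points are the centers of boundedly many disjoint intervals $I$, of a fixed small length, on which $|f_j''|\ge c$. Outside these intervals, $|f_j'|\ge c$. Indeed, a point with very small $|f_j'|$ is away from the ends and has $|f_j''|\ge c$ nearby, so it is close to a zero of $f_j'$. Call the complement of the intervals the *steep part*.

The image of the steep part under $p_1$ has a bounded density. The image of an interval $I$ with critical value $t_I$ has density at most $C|t-t_I|^{-1/2}$.

Consider the mass of the $y$ with $|p_1(x)-p_1(y)|\le u\sigma_n(x,y)$. The steep part contributes at most $Cu\epsilon$. An interval $I$ contributes a mass
$$
m_I(x)\le\frac{Cu\epsilon}{\sqrt{\epsilon+|p_1(x)-t_I|}}. \tag{6}
$$
We integrate $m_I^2$ over three regions.

First, the integral over the steep part is at most $Cu^2\epsilon^2\log(1/\epsilon)\le Cu^2\epsilon^2/h$.

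Second, take an interval $I'\ne I$, and put $D=|t_I-t_{I'}|\ge\Delta$. The integral over $I'$ is at most
$$
Cu^2\epsilon^2\int_{\mathbb R}\frac{dt}{|t|^{1/2}(\epsilon+|t-D|)}\le Cu^2\epsilon^2\Lambda(D).
$$
For $D\le2\epsilon$, the last inequality follows by rescaling $t$ by $\epsilon$. For $D>2\epsilon$, the range $|t-D|\le D/2$ contributes at most $CD^{-1/2}\log(2+D/\epsilon)$ to the integral, and the rest at most $CD^{-1/2}$.

Third, take $x\in I$, and let $z$ be the center of $I$. In arclength coordinates, the divided difference
$$
F_x(y)=\frac{f_j(y)-f_j(x)}{y-x}=\int_0^1f_j'(x+t(y-x))\,dt
$$
satisfies $c\le|F_x'|\le M$ on $I$. Every $y$ counted in $m_I(x)$ has $|F_x(y)|\le u\epsilon/h$. Together with (6), this gives $m_I(x)\le Cu\epsilon/\max(h,|x-z|)$. The integral over $I$ is at most $Cu^2\epsilon^2/h$.

We conclude that
$$
T_{n,1}(P,u)\le Cu^2R_n(\Delta). \tag{7}
$$
Without critical points, the bound is $Cu^2\epsilon^2$. Since $\epsilon^2\le\epsilon_2^2\le\epsilon^2/h$, all the upper bounds follow from (5), (7), and Theorems 2 and 3.

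**Part III: lower bounds at a fixed distribution.** Let $z$ be a critical point, and let $0<|x-z|\le c_2h$ with $c_2$ small. On the other side of $z$ there is an $x^*$ with $F_x(x^*)=0$ and $|x-x^*|\le h/2$. For large $n$, every $y\ne x$ with $|y-x^*|\le\epsilon/(Mh)$ satisfies $|y-x|\le h$ and $|F_x(y)|\le\epsilon/h$. Such a $y$ is nearly tied with $x$. Therefore
$$
T_{n,1}(P)\ge c\,h(\epsilon/h)^2=c\,\epsilon^2/h. \tag{8}
$$
If two critical points have the same value, every point within $c\sqrt\epsilon$ of one is nearly tied with every point within $c\sqrt\epsilon$ of the other. Then $T_{n,1}(P)\ge c\epsilon^{3/2}$. Theorem 1 now gives all three lower bounds in (b).

**Part IV: a least favorable distribution.** Let $C_0$ be the neighborhood constant for $M/2$, and put $D=\Delta+2C_0\epsilon$. Take the roads $[-\frac14,\frac14]\times\{2\}$ and $[-\frac14,\frac14]\times\{3\}$, with densities
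$$
\tfrac12-s^2\qquad\text{and}\qquad\tfrac12-D-s^2
$$
in the first coordinate $s$. Put one anchor of mass $1/4$ at a road end. Give the remaining mass to $\mathcal O=[0,1]^2$, with density proportional to $\frac12+x_1$, cut off smoothly away from $\mathcal O$.

For large $M$ and $n$, this distribution $P$ satisfies (S1–3), (P) and (M0–2) with $M/2$ in place of $M$. Each member of its neighborhood has one critical point on each road, and each critical value moves by at most $C_0\epsilon$. As $h_d^{\beta-2}\to0$, the neighborhood lies in $\mathcal M(\Delta)$ for large $n$.

For $\epsilon\le t\le2\epsilon+D$, consider the point $\sqrt{D+t}$ of the first road. It is nearly tied with all points of $[\sqrt t,\sqrt{t+\epsilon}]$ on the second road. Hence
$$
T_{n,1}(P)\ge c\int_\epsilon^{2\epsilon+D}\frac{\epsilon^2}{t}\,\frac{dt}{\sqrt{D+t}}\ge c\,\epsilon^2\Lambda(D)\ge c\,\epsilon^2\Lambda(\Delta).
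$$
With (8), this gives $T_{n,1}(P)\ge cR_n(\Delta)$. Theorem 1, applied with $M/2$ and $d=1,2$, proves the lower bounds in (a). ∎

### Proof of Theorem 5

Constants in this proof depend on $P$ and $K$. By (M2), the critical points of $p_2$ in $\mathcal O$ are isolated, so its level sets are $\mu_2$-null. Lemma 6 and Jensen's inequality give
$$
\mathbb E_PL_2(\hat\alpha_h,P)\ge\frac1{192}\int\Big(\int\Pr(\hat\alpha_h\text{ misorders }x,y)\,\mu_2(dy)\Big)^2\mu_2(dx). \tag{9}
$$
Since $\hat\alpha_h$ is a nondecreasing function of $N$, it misorders every pair that $N$ misorders.

Choose a road point in the interior of $\mathcal O$ at which $\nabla p_2\ne0$. Near it we can find a road arc $\Gamma$, a disc $B$ of some radius $\tau$, and $0<h_*<\tau/4$ such that
$$
\Gamma\oplus h_*\subset\mathcal O,\qquad B\oplus h_*\subset\mathcal O\setminus\mathcal R,\qquad\max_{\Gamma\oplus h_*}p_2<\min_Bp_2 .
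$$

**Case of $h\ge n^{-1/3}$.** Let $x\in\Gamma\oplus(h/4)$ and $y\in B$. We have $P(B(x,h/2))\ge ch$, so $N(x)\ge cnh$ with probability at least $3/4$ for large $n$. By Markov's inequality, $N(y)\le Cnh^2$ with probability at least $3/4$.

After decreasing $h_*$, the pair is misordered with probability at least $1/2$. The set of such $x$ has area at least $ch$. Thus (9) is at least $ch$, and $h\ge1/(nh^2)$ in this case.

**Case of $h<n^{-1/3}$.** Put $\delta=\min\{1,(nh^2)^{-1/2}\}$, so that $h\le\delta^2\le\delta$. Take $x,y\in B$ with $\|x-y\|\ge\tau/2$ and $|p_2(x)-p_2(y)|\le\delta$. The discs $B(x,h)$ and $B(y,h)$ are disjoint.

The difference $N(x)-N(y)$ is a sum of $n$ independent, identically distributed terms. They have mean $O(h^2\delta)$, variance of exact order $h^2$, and third absolute central moment $O(h^2)$. The standardized mean of the sum is $O(\delta\sqrt{nh^2})=O(1)$.

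If $nh^2$ exceeds a large constant, the Berry–Esseen theorem shows that each sign of $N(x)-N(y)$ has probability at least $c$. Otherwise, $N(x)=N(y)=0$ with probability at least $(1-Ch^2)^n\ge c$. In both situations, the pair is misordered with probability at least $c$. By Lemma 7, (9) is at least $c\delta^2$.

The two cases prove the first inequality of the theorem. The second follows from $\max\{h,1/(nh^2)\}\ge n^{-1/3}$. ∎
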